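# Limits of the MID Property for Delay Systems: Counting the Roots to the Right of a Multiple Spectral Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar linear delay-differential equations of order $n$ with real coefficients, one delay, and delayed derivatives of order at most $m\le n$. A real characteristic root of the maximal multiplicity $n+m+1$ is known to be dominant. This paper measures how badly this *multiplicity-induced dominancy* (MID) can fail for a real root of multiplicity $M=n+m+1-d$. The number of roots to its right is bounded independently of the coefficients if and only if $3M\ge n+5m+2$. In that range, the largest possible number is $d$ when $d\le1$. When $d\ge2$, it lies between two absolute constant multiples of $d+nd^3/(n-m)^3$. The result also counts the zeros in a half-plane of real linear combinations of contiguous Kummer functions with integer parameters. An explicit fourth-order family illustrates the unbounded case.

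## I. Introduction

A system with delay has infinitely many characteristic roots, whereas a feedback law has finitely many gains. Partial pole placement spends these gains on one multiple real root and relies on that root being the rightmost one. This is the *MID property*.

For the maximal multiplicity $n+m+1$, the property always holds [2], [3]. For lower multiplicities it depends on the coefficients. Boussaada, Mazanti, Niculescu and Benarab [1] posed the problem for the intermediate multiplicities $n+1\le M\le n+m$. They reduced the case $M=n+m$ to a combination of two Kummer functions and gave a sufficient condition for dominancy. That approach is developed further in [6]. Second-order equations and real-rooted plants are treated in [4] and [5].

These works give conditions under which no root lies to the right of the assigned one. They leave open what the multiplicity guarantees by itself, which is the limit of any extension of [1] that makes no assumption on the remaining parameters.

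Let $\mathcal N(n,m,M)$ be the supremum, over all real coefficients, of the number of roots strictly to the right of a real root of multiplicity $M$. Put $d=n+m+1-M$. Since $d$ parameters remain free, $\mathcal N\ge d$, and one might expect equality. We prove that

$$
\mathcal N(n,m,M)\ \begin{cases}=\infty&\text{if }3M<n+5m+2,\\[2pt] =d&\text{if }3M\ge n+5m+2\text{ and }d\le1,\\[2pt] \asymp d+\dfrac{nd^3}{(n-m)^3}&\text{if }3M\ge n+5m+2\text{ and }d\ge2,\end{cases}
$$

with absolute implied constants.

The contribution has three parts: the exact threshold, a construction with many roots above the threshold, and a matching upper bound. The case $d=0$ is the result of [2], [3]. For $d\ge2$, we know of no earlier result that determines the threshold or the size of $\mathcal N$.

Several ingredients are borrowed. The link between MID and Padé approximation is taken from [8]. We use zero-free regions of Saff and Varga [9], [10], and the Green–Hille transformation [12] as applied in [7], [11]. The role of turning points for Padé approximants is classical [11], [13]. Counting zeros through a Riccati equation is familiar from the study of Abelian integrals [19].

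Section II collects the tools and formulates the problem. Section III contains the results and their proofs, Section IV gives an example and some consequences, and Section V concludes.

*Notations.* $\mathbb C_\pm$ are the open right and left half-planes. Zeros are counted with multiplicity, and $Z(H,X)$ is the number of zeros of $H$ in $X$. For a disc $D$, $aD$ is the concentric disc with $a$ times its radius. The positive constants $C,c$ may change from line to line and never depend on $n,m,M$ or the coefficients. We write $u\asymp v$ for $cv\le u\le Cv$.

## II. Prerequisites and Problem Formulation

Let $n\ge1$, $0\le m\le n$ and $\tau>0$. Consider the equation with real coefficients

$$
y^{(n)}(t)+\sum_{j=0}^{n-1}a_jy^{(j)}(t)+\sum_{j=0}^m\alpha_jy^{(j)}(t-\tau)=0. \tag{1}
$$

If $\lambda_0$ is a real characteristic root, the substitution $z=\tau(\lambda-\lambda_0)$ turns the characteristic function into

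$$
F(z)=P(z)+Q(z)e^{-z},\qquad \deg P\le n,\quad \deg Q\le m. \tag{2}
$$

Every real $F$ with $\deg P=n$ and $F(0)=0$ arises in this way, up to a constant factor. A nonzero $F$ has at most $\deg P+\deg Q+1$ real zeros, by the Pólya–Szegő bound [14]. We write

$$F=P(1-g),\qquad g=-Qe^{-z}/P.$$

### A. Padé Remainders

For integers $i,j\ge0$, let

$$
R_{i,j}(z)=z^{i+j+1}\int_0^1t^j(1-t)^ie^{-zt}\,dt. \tag{3}
$$

Integration by parts gives $R_{i,j}=P+Qe^{-z}$, where $P$ and $Q$ have degrees $i$ and $j$ and leading coefficients $j!$ and $\pm i!$, and $P(0)\ne0$. The quotient $-Q/P$ is a Padé approximant of $e^z$.

**Proposition 1** ([10], [9]). *Consider the Padé approximant of $e^z$ with numerator of degree $j$ and denominator of degree $i$. Its zeros satisfy $|z|<i+j+4/3$ and $|z|-\Re z\ge2(i+1)$.*

Changing $z$ to $-z$ shows that the first bound also holds for the poles.

### B. Motivating Example: A Resonance

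The function $1+z^2/\omega^2-e^{-z}$ vanishes at $0$. Near $z=i\omega$ its polynomial part is small, so the delayed term prevails and creates many roots in $\mathbb C_+$ as $\omega\to\infty$. We shall see that giving up $2k$ units of multiplicity leaves room for such a resonance of order $k$.

### C. Tools for Counting Zeros

The first two lemmas are standard potential theory [15].

**Lemma 2.** *Let $U$ be a bounded domain, $X\subset U$ compact, and $U'$ open with closure in $U$. Let $T\ge1$, and let $H$ be holomorphic in $U$ with $|H|\le e^T$ and $\max_X|H|\ge e^{-T}$. Then $H$ has at most $CT$ zeros $a_j$ in $U'$, and*

$$\log|H(z)|=\sum_j\log|z-a_j|+h(z),$$

*where $h$ is harmonic and $|h|+|\nabla h|\le CT$ on compact subsets of $U'$. In particular, $\|\log|H|\|_{L^2}+\|H'/H\|_{L^1}\le CT$ on compact subsets of $U$, and $\sup|H|\ge e^{-CT}$ on each disc in $U$. The constants depend only on the sets involved.*

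**Lemma 3.** *Let $\Re z_0=0$ and $0<\sigma\le s/2$. Let $H$ be holomorphic with $|H|\le e^T$ on $\{|z-z_0|<4s,\ \Re z>-\sigma\}$. Suppose that $|H(z_1)|\ge e^{-T}$ at a point with $|z_1-z_0|\le2s$ and $\Re z_1\ge s/2$. Then $H$ has at most $CTs/\sigma$ zeros in $\{|z-z_0|\le s,\ \Re z\ge0\}$.*

*Proof of Lemmas 2 and 3.* The function $T-\log|H|$ is the Green potential of the zeros plus a nonnegative harmonic function. It is at most $2T$ at the given point. A lower bound for Green's function then bounds the number of zeros, and Harnack's inequality bounds $h$. For Lemma 3, use the half-disc $\{|z-z_0+\sigma|<3s,\ \Re z>-\sigma\}$. Its Green function with pole $z_1$ is at least $c\sigma/s$ on the counting set. ∎

**Lemma 4.** *Let $D$ be a disc of radius $s$, and let $\sigma>0$, $0<\epsilon\le1/20$ and $\nu\ge0$. Suppose that $g$ is meromorphic near $2D\cap\{\Re z\ge-\sigma\}$ and satisfies there*

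$$|g(z)|<\prod_{j=1}^\nu\frac{\epsilon s}{|z-a_j|}.$$

*Then $Z(1-g,D\cap\overline{\mathbb C_+})\le C\nu(1+\epsilon s/\sigma)$.*

*Proof.* The case $\nu=0$ is clear. Put $h=\epsilon s$. Decreasing $\sigma$ if necessary, assume $\sigma\le h$. Outside $\Lambda=\{\prod|z-a_j|<(2h)^\nu\}$ we have $|g|\le1/2$. The set $\Lambda$ has at most $\nu$ components. By Pólya's theorem [16], its projection on any line has length at most $8h$.

Choose $x_1\in(0,9h)$ such that the line $\Re z=x_1$ misses $\Lambda$. By Rouché's theorem, the components to the right of this line that meet $D$ contain at most $\nu$ zeros in total.

Every other zero to be counted lies in a rectangle $[-\sigma,x_1]\times I$, where $I$ is a component of the projection of $\Lambda$ on the imaginary axis. Such a rectangle lies in $2D$, and $|g|\le1/2$ on its top, bottom and right sides.

Apply Littlewood's lemma [17, §3.8] to $1-g$ in these rectangles and sum. The quantity $2\pi\sum(\Re z+\sigma)$, taken over the zeros, is at most the same sum over the poles plus the boundary integrals. The poles and the three good sides contribute at most $C\nu h$. The left sides contribute at most

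$$8h\log2+\sum_j\int_{\mathbb R}\log^+\frac h{|y-\Im a_j|}\,dy\le C\nu h.$$

Each zero with $\Re z\ge0$ contributes at least $2\pi\sigma$, which proves the bound. ∎

### D. Problem Formulation

Fix $1\le M\le n+m+1$ and put

$$
d=n+m+1-M,\qquad \rho=M-2m-1=n-m-d,\qquad k=\lfloor d/2\rfloor .
$$

Then

$$
3M\ge n+5m+2\iff\rho\ge k\iff n-m\ge\lfloor3d/2\rfloor. \tag{4}
$$

Let $\mathcal V$ be the real space of functions (2) that vanish to order at least $M$ at $0$. By the Pólya–Szegő bound, $\dim\mathcal V=d+1$. The remainders (3) show that the elements with $\deg P=n$ and with multiplicity exactly $M$ are dense in $\mathcal V$. Zeros in $\mathbb C_+$ survive small perturbations, so

$$
\mathcal N(n,m,M)=\sup\{Z(F,\mathbb C_+):F\in\mathcal V,\ F\ne0\}.
$$

The problem is to *determine this quantity*. In upper bounds we may assume $\deg P=n$. Prescribing $d$ positive zeros gives $\mathcal N\ge d$.

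## III. Main Results

### A. Comparison with a Kummer Function

In this subsection $\rho\ge0$. Put

$$y_1=R_{m+\rho,m}=y_2+y_3,\qquad y_2=P_*,\qquad y_3=Q_*e^{-z},\qquad g_*=-y_3/y_2 .$$

The function $y_1$ is a multiple of $z^M\Phi(m+1,M+1,-z)$, where $\Phi$ is Kummer's function. Kummer's equation gives

$$zy''+(z-M+1)y'-(m+\rho)y=0$$

for $y=y_1$, and hence for $y_2$ and $y_3$ separately. The functions $f_j=2zy_j'/y_j+z-M$ therefore solve

$$
2zf'+f^2=S,\qquad S(z)=z^2+2\rho z+M^2. \tag{5}
$$

The zeros $z_\pm=-\rho\pm i\sqrt{M^2-\rho^2}$ of $S$ are the *turning points*. They have modulus $M$.

**Lemma 5.** *The zeros of $y_2$ and $y_3$ satisfy $|z|\le M+1$, and those of $y_3$ also satisfy $|z|-\Re z\ge M$. The nonzero zeros of $y_1$ satisfy*

$$|z|\ge M,\qquad -\rho|z|/M\le\Re z\le-\rho .$$

*Moreover, $\Im f_1(z)\,\Im z\ge0$ in $\mathbb C_+$.*

*Proof.* The first sentence follows from Proposition 1. The function $w=e^{z/2}z^{-(M-1)/2}y_1$ solves $4z^2w''=(S-1)w$. With $v(s)=w(sz)$, the Green–Hille identity on $[0,1]$ reads

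$$4\overline{v(1)}v'(1)=I_0z^2+2\rho I_1z+I_2,$$

where

$$I_0=\int|v|^2,\qquad I_1=\int\frac{|v|^2}s,\qquad I_2=4\int|v'|^2+(M^2-1)\int\frac{|v|^2}{s^2}.$$

The left side equals $2|w(z)|^2(f_1(z)+1)$. Taking imaginary parts proves the last claim.

Hardy's inequality and the Cauchy–Schwarz inequality give $I_2\ge M^2I_1^2/I_0$. Since $\rho<M$, the quadratic has nonreal roots. At a zero of $y_1$ we thus get $\Re z=-\rho I_1/I_0$ and $|z|^2=I_2/I_0\ge M^2(I_1/I_0)^2$. It remains to note that $I_1\ge I_0$. ∎

**Lemma 6.** *If a solution $f$ of (5) is holomorphic in a disc $D$ of radius $s$, then on $\frac12D$*

$$|f|\le C\Big(\sup_D|S|^{1/2}+\sup_D|z|/s\Big).$$

*Proof.* Shrink $D$ slightly. Let $z$ maximize $\delta|f(z)|$, where $\delta=\operatorname{dist}(z,\partial D)$. Then $|f|\le2|f(z)|$ within distance $\delta/2$ of $z$, so $|f'(z)|\le4|f(z)|/\delta$. Now (5) gives $\delta|f(z)|\le\delta|S(z)|^{1/2}+8|z|$. ∎

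For $|z|\ge M$, put $t=|z|-M$ and

$$q(z)=\sqrt{(1-z_+/z)(1-z_-/z)}=\sqrt S/z,\qquad \Xi(z)=\Re\int_{z_+}^zq ,$$

with $q(\infty)=1$. The residue of $q$ at infinity is real, so $\Xi$ is single-valued.

The two factors under the root have real parts at least $t/|z|$. The sum of these real parts is at least $1$ when $|z|\ge2\rho$. Since $\Re\sqrt{uv}\ge\sqrt{\Re u\,\Re v}$ for $u,v\in\mathbb C_+$, we have

$$
\partial_x\Xi=\Re q\ge0,\qquad\text{and}\qquad \Re q\ge\sqrt{t/(2|z|)}\ \text{ if }|z|\ge2\rho. \tag{6}
$$

On the vertical ray going up from $z_+$ we have $S=M^2-|z|^2$, so

$$
\partial_y\Xi=\rho\sqrt{|z|^2-M^2}\,/\,|z|^2. \tag{7}
$$

**Lemma 7.** *There is an absolute constant $K_0\ge4$ with the following properties. Put $t_0=K_0M^{1/3}$ if $\rho\le M/2$, and $t_0=K_0M$ otherwise.*

*(a) If $t\ge t_0$, then $|f_2-zq|+|f_3+zq|\le|zq|/2$ and $\log|g_*|=-\Xi+O(1)$.*

*(b) Let $\rho\ge1$ and $|z|\ge2K_0M$. Then $|g_*|\le e^{M-\Re z}$. If also $\Re z\ge-\rho$, then $|g_*|\le(CM/|z|)^\rho$.*

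*(c) If $\rho\le M/2$, $\Re z\ge-\rho/2$, and $\Im z=M+u$ with $u\ge t_0$, then $|g_*|\le C\exp\big(-c\rho\sqrt{u/(M+u)}\big)$.*

*Proof.* (a) By (6), $t|q|\ge cK_0$. On the disc of radius $t/2$ about $z$, the functions $f_2,f_3$ are holomorphic and $|S|$ varies by a bounded factor. Lemma 6, Cauchy's estimate and (5) give

$$f_j=\pm zq+O(|z|/t),\qquad j=2,3,$$

on the disc of radius $t/8$. For large $K_0$ the signs are constant on the connected region $t\ge t_0$. They are determined by $f_2\sim z$ and $f_3\sim-z$ at infinity. This proves the first claim.

Put $\Sigma=f_2+f_3$. Then $\Sigma^2$ and $z\Sigma'$ are both $O(|z|^2/t^2)$. Adding the two equations (5) gives $(f_2-f_3)^2=4S-\Sigma^2-4z\Sigma'$. Hence

$$-\frac{g_*'}{g_*}=\frac{f_2-f_3}{2z}=q+O\big(|z|^{1/2}t^{-5/2}\big).$$

The integral of the error along a ray from $t_0$ to infinity is $O(1)$. It remains to bound the limit of $\log|g_*|+\Xi$ at infinity.

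A primitive of $q$ is $zq+\rho\log(z+\rho+zq)-M\log(\rho+M^2/z+Mq)$. With $\psi(x)=x\log x-x$, it gives

$$\Xi(z)=\Re z+\rho\log|z|-\psi(m+\rho+\tfrac12)+\psi(m+\tfrac12)+o(1).$$

Also $|g_*|\sim\frac{(m+\rho)!}{m!}|z|^{-\rho}e^{-\Re z}$. Stirling's formula $\log j!=\psi(j+\frac12)+O(1)$ completes the proof of (a).

(b) The zeros of $P_*$ and $Q_*$ have modulus at most $2M$. Factoring these polynomials gives $|g_*|\le2^M(M/|z|)^\rho e^{-\Re z}$. This proves (b) except for $-\rho\le\Re z\le M$. In that case we may assume $\Im z\ge|z|/2$. Then (6) and (7) give

$$\Xi(z)\ge\Xi(-\rho+i\Im z)\ge\rho\log\big(|z|/(CM)\big).$$

(c) By (7), $\Xi(-\rho+i\Im z)\ge0$. Integrate (6) horizontally from that point. ∎

For $F\in\mathcal V$, define

$$H_1=F/y_1,\qquad H_2=P/P_*,\qquad H_3=Q/Q_* .$$

Then $H_3$ is bounded at infinity, and

$$
g=g_*\frac{H_3}{H_2},\qquad H_1=\frac{H_2-g_*H_3}{1-g_*},\qquad f_1=\frac{f_2-g_*f_3}{1-g_*}. \tag{8}
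$$

**Lemma 8.** *There are real polynomials $A,B,W$, of degrees at most $d$, $d-1$ and $d$, such that*

$$
H_j=A+Bf_j\quad(j=1,2,3),\qquad W=H_iH_3+\frac{2z(H_i'H_3-H_iH_3')}{f_i-f_3}\quad(i=1,2). \tag{9}
$$

*Proof.* The Wronskian of $y_2,y_3$ is $\gamma z^{M-1}e^{-z}$ with $\gamma\ne0$. Thus $f_2-f_3=2\gamma z^M/(P_*Q_*)$. Solving the first equation of (9) for $j=2,3$ gives

$$B=\frac{PQ_*-QP_*}{2\gamma z^M}=\frac{FQ_*-Qy_1}{2\gamma z^M},\qquad A=\frac{QP_*f_2-PQ_*f_3}{2\gamma z^M}.$$

So $B$ is a polynomial. The only possible pole of $A$ is $0$, and $A=H_2-Bf_2$ is regular there. The degree bounds follow from these formulas, and the case $j=1$ follows from (8).

Let $W$ be the Wronskian of $P,Qe^{-z}$ divided by that of $y_2,y_3$. Neither Wronskian changes if its first entry is replaced by $F$ or $y_1$, respectively. This shows that $W$ is a polynomial of degree at most $d$, and gives both expressions for it. ∎

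### B. Multiplicities Below the Threshold

**Theorem 9.** *If $3M<n+5m+2$, then $\mathcal N=\infty$. If $3M\ge n+5m+2$ and $d\le1$, then $\mathcal N=d$.*

*Proof.* Suppose first that $\rho<0$. Then $M\le2m$, so $R_{m-1,m}\in\mathcal V$. This quasipolynomial is of advanced type and has infinitely many zeros in $\mathbb C_+$ [18].

Suppose next that $0\le\rho<k$. For large $\omega\in2\pi\mathbb Z$, we look for an element of $\mathcal V$ of the form

$$
F=(1+z^2/\omega^2)^k\tilde P+Qe^{-z}, \tag{10}
$$

where $\tilde P$ has the same leading term as $P_*$. This is allowed because $m+\rho+2k\le n$.

The conditions at $0$ are $M$ linear equations in $M$ unknowns. As $\omega\to\infty$, their matrix converges to a matrix that is invertible by the Pólya–Szegő bound. So a solution exists, and $(\tilde P,Q)\to(P_*,Q_*)$. Uniformly for $0<|w|\le\sqrt\omega$,

$$g(i\omega+w)=\gamma_1\,\omega^{k-\rho}w^{-k}e^{-w}(1+o(1))$$

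with a constant $\gamma_1\neq0$.

Define $x_\omega>0$ by $x_\omega^ke^{x_\omega}=\omega^{k-\rho}$. Then $x_\omega\to\infty$ and $x_\omega=O(\log\omega)$. Hence $g(i\omega+x_\omega+w)\to\gamma_1e^{-w}$ locally uniformly. By Hurwitz's theorem, $F$ has arbitrarily many zeros with arbitrarily large real parts.

Finally, let $\rho\ge0$ and $d\le1$. Then $B$ is constant. Since $H_3$ is bounded at infinity and $f_3=-z+O(1)$, we get $H_1=a+B(z+f_1)$ with $a$ real. By Lemma 5, all zeros of $F$ in $\mathbb C_+$ are real. The Pólya–Szegő bound allows at most $d$ of them. ∎

For the rest of this section, **$d\ge2$ and $\rho\ge k$**. In particular,

$$d\le3\rho,\qquad \rho\asymp n-m,\qquad M\asymp n .$$

We put $\mathcal B=d+M(d/\rho)^3$.

### C. Roots of Large Modulus

**Proposition 10.** *There is an absolute constant $K_1$ such that the following holds, with $R_1=K_1M$, for every $F\in\mathcal V$ with $\deg P=n$.*

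*(a) $F$ has at most $C\mathcal B$ zeros in $\mathbb C_+$ with $|z|\ge R_1$.*

*(b) After multiplying $F$ by a constant, $|A|+M|B|\le e^{Cd}$ for $|z|\le5R_1$. Moreover, $|H_1(z_1)|$ and $|H_2(z_1)|$ are at least $e^{-Cd}$ at some $z_1\in[R_1,2R_1]$.*

*(c) $F$ has at most $CdM/\rho$ zeros in $\mathbb C_+$ with $|z|\le R_1$.*

*Proof.* *Step 1: a lower bound for $H_2$.* Let $R_0=4K_0M$. For $|z|\ge R_0/2$, Lemma 7(a) gives $|f_2|\asymp|f_3|\asymp|f_2-f_3|\asymp|z|$. Consider

$$\mathcal H=\frac{2zH_2}{f_2-f_3}=2zB+\frac{2zH_3}{f_2-f_3}.$$

Its polynomial part at infinity is $2zB+H_3(\infty)=\sum_{j=0}^db_j(z/R_0)^j$.

The polynomial $A$ equals $b_0$ minus the polynomial part of $Bf_3$. So the $b_j$ do not all vanish, and we normalize $\max|b_j|=1$. Cauchy's estimates give $|A|+M|B|\le Cd^2$ on $|z|=R_0$. By the maximum principle, $|H_3|\le Cd^2$ for $|z|\ge R_0$.

The function $\phi(\zeta)=\zeta^d\mathcal H(R_0/\zeta)$ is holomorphic and bounded by $Cd^2$ in the unit disc. One of its first $d+1$ Taylor coefficients has modulus $1$, so $\max_{|\zeta|=s}|\phi|\ge s^d$.

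By Lemma 2, $\phi$ has at most $Cd$ zeros $\zeta_j$ in $|\zeta|<3/4$, and $|\phi|=e^{O(d)}\prod|\zeta-\zeta_j|$ for $|\zeta|\le1/2$. It follows that

$$\prod_j\max(s,|\zeta_j|)\ge e^{-Cd}s^d\qquad(0<s\le1/2).$$

The points $p_j=R_0/\zeta_j$ are the zeros of $P$ with $|p_j|>4R_0/3$. The last inequality has two consequences. For $R$ larger than an absolute constant,

$$
\#\{j:|p_j|\ge RM/2\}\le d+Cd/\log R, \tag{11}
$$

and for $|z|\ge2R_0$,

$$
|H_2(z)|\ge e^{-Cd}\prod_j\frac{|z-p_j|}{\max(|z|,|p_j|)}. \tag{12}
$$

*Step 2: proof of (a).* Cover the region by discs $D$ whose centers lie in $\overline{\mathbb C_+}$ and have modulus $RM\ge R_1$, with radius $s=RM/10$. Use boundedly many discs in each dyadic annulus. Let $\nu=Z(P,3D)$. The sum of $\nu$ over all discs is at most $Cd$.

On $2D\cap\{\Re z\ge-\rho\}$, Lemma 7(b), (8), (12) and $d\le3\rho$ give

$$|g|<(C_1/R)^\rho\prod_{p_j\in3D}\frac s{|z-p_j|}$$

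for an absolute constant $C_1\ge1$. Take $K_1$ large. Discs with $\nu=0$ then contain no zeros to be counted. For the others, Lemma 4 applies with $\epsilon=(C_1/R)^{\rho/\nu}$.

If $3D$ meets the real axis, then $2D\subset\mathbb C_+$. We may take $\sigma$ arbitrarily large, and $D$ contains at most $C\nu$ zeros.

Otherwise we take $\sigma=\rho$, and the count is at most $C\nu+CM(\nu/\rho)R\epsilon$. There are two cases.

- If $\nu\le\rho/2$, then $R\epsilon\le CR^{-1}2^{-\rho/\nu}\le CR^{-1}(\nu/\rho)^2$. These discs contribute at most $C\mathcal B$ in total.
- There are boundedly many discs with $\nu>\rho/2$. Conjugation symmetry and (11) give $2\nu\le d+Cd/\log R$. Since $\nu$ is an integer and $\rho\ge k$,
$$\nu\le k+Cd/\log R\le\rho(1+C/\log R).$$
Hence $R\epsilon\le C$, and each such disc contributes at most $C\nu+CM(\nu/\rho)^3\le C\mathcal B$.

*Step 3: proof of (b) and (c).* The bound on $A$ and $B$ follows from their degrees. A monic polynomial of degree $\nu$ has modulus at least $(R_1/4)^\nu$ somewhere on $[R_1,2R_1]$. Applying this to the factors of (12) with $|p_j|\le4R_1$ gives $z_1$ with $|H_2(z_1)|\ge e^{-Cd}$, where $C$ does not depend on $K_1$.

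For large $K_1$, Lemma 7(b) gives $|g(z_1)|,|g_*(z_1)|\le1/2$. So $|H_1(z_1)|\ge e^{-Cd}$ by (8). We now fix $K_1$.

Lemmas 5 and 6, applied on discs of radius $\rho/2$, give $|f_1|\le CM$ on $\{|z|<4R_1,\ \Re z>-\rho/2\}$. Thus $|H_1|\le e^{Cd}$ there, and Lemma 3 proves (c). ∎

### D. Analysis Near a Turning Point

Proposition 10(c) is not sharp when $d\ll\rho\ll M$. In that range the decisive roots lie near $\pm iM$. Given a scale $\ell>0$, put

$$z=iM+\ell\xi,\qquad L=\ell^{3/2}M^{-1/2}.$$

For a large absolute constant $K$, call $\ell$ *admissible* if

$$
K\rho\le\ell\le M/K\qquad\text{and}\qquad L\ge Kd. \tag{13}
$$

Inside the annulus $1/4<|\xi|<4$, define four sectors by the range of $\arg\xi$:

$$U_0:\big(-\tfrac{2\pi}3,\tfrac{5\pi}{12}\big),\quad U_1:\big(-\tfrac{17\pi}{12},\tfrac{5\pi}{12}\big),\quad U_2:\big(\tfrac\pi4,\tfrac{3\pi}4\big),\quad U_3:\big(-\tfrac{2\pi}3,\tfrac{3\pi}4\big).$$

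Note that $U_0\subset U_1\cap U_3$ and $U_2\subset U_3$.

**Lemma 11.** *For a suitable $K$, the following holds for every admissible $\ell$ and every nonzero $F\in\mathcal V$. Normalize $F$ by $\max_{|\xi|\le5}(|A|+\sqrt{M\ell}\,|B|)=1$.*

*(a) On $U_2$, $\log|g_*|=-\vartheta L\,\Re\xi+O\big(1+\rho\sqrt{\ell/M}\big)$, where $\vartheta=\vartheta(\xi)\asymp1$.*

*(b) For $j=1,2,3$, the function $H_j$ is holomorphic and bounded by $C$ on $U_j$. Its supremum on each fixed disc in $U_j$ is at least $e^{-Cd}$.*

*(c) $W\ne0$. If $(i,U)$ is $(1,U_0)$ or $(2,U_2)$, and $X$ is a fixed compact subset of $U$, then*

$$Z(H_iH_3,X)\le Z(W,U)+Cd\sqrt{d/L}.$$

*Proof.* In this proof $C$ and $c$ do not depend on $K$, and $o(1)$ denotes a quantity that is uniformly small for large $K$.

We have $|z|=M+\ell(\Im\xi+o(1))$ and $S=2iM\ell(\xi+o(1))$. By Lemma 5, up to errors $o(1)$, the zeros of $y_1$, $y_2$ and $y_3$ in $|\xi|\le5$ lie respectively in

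$$\{\Re\xi=0,\ \Im\xi\ge0\},\qquad\{\Im\xi\le0\},\qquad\{\Re\xi\le\Im\xi\le0\}.$$

So $f_j$ is holomorphic on a fixed neighborhood of $\overline{U_j}$. On a smaller fixed neighborhood, Lemma 6, Cauchy's estimate and (5) give

$$
|f_j|\asymp\sqrt{M\ell},\qquad f_j^2=S\,(1+O(1/L)). \tag{14}
$$

In particular, $|H_j|\le C$ there.

(a) By (13), $\ell\ge K^{2/3}M^{1/3}$, so Lemma 7(a) applies on $U_2$. Equation (7) gives $0\le\Xi(-\rho+i\Im z)\le C\rho\sqrt{\ell/M}$. Along the horizontal segment from that point to $z$, (6) and the formula for $S$ give $\Re q\asymp\sqrt{\ell/M}$. Integration proves (a).

(b) The set $U_1\cap U_2$ has a right and a left component. Since $\rho\sqrt{\ell/M}\le L/K$, part (a) gives $|g_*|\le e^{-cL}$ on the right one and $|g_*|\ge e^{cL}$ on the left one. By (8),

$$H_1-H_2=O(e^{-cL})\ \text{ on the right},\qquad H_1-H_3=O(e^{-cL})\ \text{ on the left}.$$

Let $\mu_j=\sup_{U_j}|H_j|$. The two-constants theorem gives $\mu_i\le C(\mu_j+e^{-cL})^\theta$ for $\{i,j\}=\{1,2\}$ and $\{i,j\}=\{1,3\}$, with an absolute $\theta\in(0,1)$. Therefore

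$$\max_j\mu_j\le C\big(\min_j\mu_j+e^{-cL}\big)^{\theta^2}.$$

On $U_2$, Lemma 7(a) gives $|f_2-f_3|\asymp\sqrt{M\ell}$. Solving (9) for $A$ and $B$, and using that their degrees are at most $d$, we obtain

$$\mu_2+\mu_3\ge c\sup_{U_2}\big(|A|+\sqrt{M\ell}\,|B|\big)\ge e^{-Cd}.$$

Since $L\ge Kd$, it follows that $\min_j\mu_j\ge e^{-Cd}$. Lemma 2 completes (b).

(c) We first check that $|f_i-f_3|\asymp\sqrt{M\ell}$ on $U$. For $i=2$ this was just noted. For $i=1$, (14) shows that $f_1/f_3=\pm1+o(1)$ on the connected set $U_0$. The sign is negative, because (8) gives $f_1=f_2(1+o(1))$ on the right component above.

Thus (9) reads $W=H_iH_3(1+\eta)$, where

$$|\eta|\le\frac CL\left(\Big|\frac{\partial_\xi H_i}{H_i}\Big|+\Big|\frac{\partial_\xi H_3}{H_3}\Big|\right).$$

All norms and areas below are taken in $\xi$, on fixed compact subsets of $U$. By (b) and Lemma 2, $\|\eta\|_{L^1}\le Cd/L$. Hence the set $E=\{|\eta|>1/2\}$ has area at most $Cd/L$.

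We also have $\|\log|H_iH_3|\|_{L^2}\le Cd$. So $|W|\ge e^{-Cd}$ at some point of a fixed disc outside $E$. By (9) and Cauchy's estimate, $|W|\le C$ on compact subsets. Lemma 2 now gives $\|\log|W|\|_{L^2}\le Cd$. Consequently,

$$\|\log|1+\eta|\|_{L^1}\le2\|\eta\|_{L^1}+Cd\,|E|^{1/2}\le Cd\sqrt{d/L}.$$

Choose a smooth function $0\le\chi\le1$, compactly supported in $U$ and equal to $1$ on $X$. The identity

$$\sum_{W=0}\chi-\sum_{H_iH_3=0}\chi=\frac1{2\pi}\int\log|1+\eta|\,\nabla^2\chi$$

proves (c). ∎

From now on $K$ is fixed.

### E. The Number of Roots Above the Threshold

**Theorem 12.** *There are absolute constants $c,C>0$ such that, whenever $3M\ge n+5m+2$ and $d\ge2$,*

$$c\left(d+\frac{nd^3}{(n-m)^3}\right)\le\mathcal N(n,m,M)\le C\left(d+\frac{nd^3}{(n-m)^3}\right).$$

We must show that $\mathcal N\asymp\mathcal B$.

*Proof of the lower bound.* Since $\mathcal N\ge d$, we may assume that $Md^2/\rho^3$ exceeds a large absolute constant. Take

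$$\ell=\frac{Md^2}{9K\rho^2}.$$

Then $\ell\le M/K$ and $\rho\sqrt{\ell/M}\le d$. Both $\ell/\rho$ and $L/d$ are constant multiples of $Md^2/\rho^3$. So $\ell$ is admissible, $L/d$ is as large as we wish, and it suffices to produce $cL$ zeros in $\mathbb C_+$.

Choose a nonzero $F\in\mathcal V$ such that

$$
\big(z^2+(M+\ell)^2\big)^k\ \text{ divides }P. \tag{15}
$$

This is possible because (15) imposes $2k\le d$ real linear conditions. Normalize $F$ as in Lemma 11, and work in the variable $\xi$.

*Step 1: $H_3$ has few zeros near $\xi=i$.* The real polynomial $W$ has at most $k$ zeros in the upper half-plane. The function $H_2$ already has $k$ zeros at $\xi=i$. By Lemma 11(c), the number $\nu$ of zeros $\xi_j$ of $H_3$ in $|\xi-i|<1/2$ satisfies

$$\nu\le Cd\sqrt{d/L}\le k/2 .$$

*Step 2: few nearby roots lie on the left.* Let $D=\{|\xi-i|<\delta\}$ with $\delta\le1/8$. On $2D$, the Schwarz lemma and Lemma 2 give

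$$|H_2|\le C(4\delta)^k,\qquad |H_3|\ge e^{-Cd}\prod_j|\xi-\xi_j| .$$

By Lemma 11(a), $|g_*|\ge e^{-Cd}$ where $\Re\xi\le d/L$. On that part of $2D$, using $d\le3k$ and $\nu\le k/2$, we obtain

$$\frac1{|g|}<(C_2\delta)^{k/2}\prod_{j=1}^\nu\frac\delta{|\xi-\xi_j|},$$

where $C_2$ does not depend on $\delta$. Fix $\delta$ so that $C_2\delta\le1/20$.

Since $F=Qe^{-z}(1-1/g)$, the mirror image of Lemma 4 with $\sigma=d/L$ gives

$$
Z(F,D\cap\overline{\mathbb C_-})\le C\nu(1+L/d)\le C\sqrt{dL}. \tag{16}
$$

*Step 3: there are many nearby roots.* Put $G=F/P_*=H_2-g_*H_3$. Let $D_\pm$ be the discs of radius $\delta/8$ centered at $i\pm\delta/4$. For large $L/d$, Lemma 11(a) and (b) give

$$\sup_{2D}|G|\le e^{CL},\qquad \sup_{D_-}|G|\ge e^{cL},\qquad \sup_{D_+}|G|\le C,\qquad \sup_{\frac12D_+}|G|\ge e^{-Cd}.$$

Let $\xi_1',\dots,\xi_{\nu'}'$ be the zeros of $G$ in $D$, and put

$$h=\log|G|-\sum_j\log|\xi-\xi_j'| .$$

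This function is harmonic in $D$, and $\sup_{D_-}h\ge cL$. Lemma 2 on $2D$ gives $|h|\le CL$ on $\frac34D$. Lemma 2 on $D_+$ gives $|h|\le C(d+\nu')$ on $\frac12D_+$.

The three-circles inequality for harmonic functions, iterated along a fixed chain of discs, yields

$$cL\le\sup_{D_-}|h|\le C(d+\nu')^\theta L^{1-\theta}$$

with an absolute $\theta>0$. Hence $\nu'\ge cL-d$. Subtracting (16) leaves at least $c'L$ zeros in $\mathbb C_+$ when $L/d$ is large. ∎

*Proof of the upper bound.* Let $F\in\mathcal V$ with $\deg P=n$. Put

$$\ell_0=K'\max(\rho,\ Md^2/\rho^2),$$

where $K'\ge K$ is a large absolute constant. Each requirement on $K'$ below involves only constants that do not depend on it. Note that $d\ell_0/\rho\le K'\mathcal B$.

If $\ell_0\ge M/K$, then Proposition 10(a) and (c) give the result. So assume $\ell_0<M/K$. For $\ell_0\le\ell\le M/K$, put

$$\lambda=\frac\rho d\sqrt{\frac\ell M}\ \ge\ \sqrt{K'} .$$

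Then $L=d\lambda\ell/\rho\ge K'd$, so all these scales are admissible. By symmetry and Proposition 10(a), it suffices to count the zeros in $\mathbb C_+$ with $\Im z\ge0$ and $|z|\le R_1$.

*Step 1: $|z-iM|\le\ell_0$.* Use the normalization of Lemma 11 at the scale $\ell_0$. On $\{|\xi|<4,\ \Re z>-\rho/2\}$, Lemmas 5 and 6 give

$$|f_1|\le C\big(\sqrt{M\ell_0}+M/\rho\big)\le C\sqrt{M\ell_0}.$$

So $|H_1|\le C$ there. By Lemma 11(b), $|H_1|\ge e^{-Cd}$ at some point with $|\xi-1|\le1/2$. Lemma 3 bounds the number of zeros by $Cd\ell_0/\rho\le CK'\mathcal B$.

*Step 2: $\ell_0\le|z-iM|\le M/K$.* For each scale $\ell=2^j\ell_0\le M/K$, consider the half-annulus $\{1\le|\xi|\le2,\ \Re\xi\ge0\}$. Its part with $\arg\xi\le\pi/3$ is compact in $U_0$, so Lemma 11(c) bounds the number of zeros there.

Cover the rest by a fixed finite family of discs $D$ with $\overline{3D}\subset U_2$. Let $s$ be the radius of $D$ in the variable $z$. Let $a_1,\dots,a_\nu$ be the zeros of $H_2$ in $3D$, so that $\nu\le Cd$. On $2D\cap\{\Re z\ge-\rho/2\}$, Lemmas 2, 7(c) and 11(b) give

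$$|g|\le e^{Cd-cd\lambda}\prod_{j=1}^\nu\frac s{|z-a_j|}.$$

For large $K'$, Lemma 4 applies with $\epsilon=e^{-c'\lambda}$. It gives

$$
Z(F,D\cap\overline{\mathbb C_+})\le C\nu+Cd\,e^{-c'\lambda}s/\rho. \tag{17}
$$

We bound $\nu$ by Lemma 11(c), and use $d\ell/\rho=M(d/\rho)^3\lambda^2$. The half-annulus then contains at most

$$C\Big(Z\big(W,\{\ell/4<|z-iM|<4\ell\}\big)+d\sqrt{d/L}+M(d/\rho)^3\lambda^2e^{-c'\lambda}\Big)$$

zeros. The annuli have bounded overlap, $\deg W\le d$, and both $L$ and $\lambda$ grow geometrically with $j$. The sum over all scales is therefore at most $C\mathcal B$.

*Step 3: $|z-iM|\ge M/K$.* Use the normalization of Proposition 10(b), and apply Lemma 2 in the variable $z/M$.

By Lemma 5, the nonzero zeros of $y_1$ with $|z|\le5R_1$ lie within $C\rho\le CM/K'$ of the rays $\pm i[M,\infty)$. For large $K'$, Lemma 6 thus gives $|H_1|\le e^{Cd}$ on a fixed domain that contains $[R_1,2R_1]$ and all the remaining points at distance at least $M/(40K)$ from these rays. Since $|H_1(z_1)|\ge e^{-Cd}$, these points include at most $Cd$ zeros.

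Cover the other points by a fixed number of discs of radius $M/(20K)$ centered on $i[M+M/(2K),R_1]$. We have $M/K>\ell_0\ge K'M^{1/3}$. So Lemma 7(a) applies on the annulus $M+M/(8K)<|z|<4R_1$, and gives $|H_2|,|H_3|\le e^{Cd}$ there. Also $|H_2(z_1)|\ge e^{-Cd}$.

The proof of (17) now applies with $\lambda=\rho/d\ge\sqrt{K'}$. Each disc contains at most

$$Cd+CM(d/\rho)e^{-c\rho/d}\le C\mathcal B$$

zeros to be counted. Adding the three steps proves the upper bound. ∎

## IV. An Illustrative Example and Some Consequences

Take $n=4$, $m=2$ and $M=5$. This multiplicity is in the intermediate range of [1], and $3M=15<16=n+5m+2$. With $\varepsilon=\omega^{-2}$, the family (10) is, up to a constant factor,

$$
\begin{aligned}
F_\varepsilon(z)={}&(1+\varepsilon z^2)\big[(1+6\varepsilon+72\varepsilon^2)z^2-(6+24\varepsilon+144\varepsilon^2)z+12+144\varepsilon^2\big]\\
&-\big[(1-6\varepsilon+144\varepsilon^3)z^2+(6-24\varepsilon)z+12+144\varepsilon^2\big]e^{-z}.
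\end{aligned}
$$

Expanding $e^zF_\varepsilon(z)$ confirms that $0$ is a root of multiplicity five for small $\varepsilon>0$.

Fix any delay and any assigned root $\lambda_0<0$. By the proof of Theorem 9, the corresponding retarded equations (1) have arbitrarily many *unstable* roots as $\omega\to\infty$ in $2\pi\mathbb Z$. Raising the order by one changes this. For $n=5$, $m=2$ and $M=6$, Theorem 12 bounds the number of roots to the right of $\lambda_0$ independently of the coefficients.

For the two ends of the intermediate range, the theorems give the following.

- A root of multiplicity $n+1$ bounds the number of roots to its right if and only if $2n\ge5m-1$.
- Let $m\ge2$. A root of multiplicity $n+m-1$ gives no bound if $n-m\le2$. Otherwise the worst case has order $1+n/(n-m)^3$. So two free parameters can produce a number of roots proportional to the order of the equation.

The theorems also address the question, raised in [1], of the zeros of combinations of Kummer functions.

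**Corollary 13.** *Let $a\ge1$, $b\ge2a$ and $d\ge2$ be integers. Consider the nontrivial real linear combinations of $\Phi(a,b,z),\dots,\Phi(a,b+d,z)$. Their number of zeros in $\mathbb C_-$ is bounded if and only if $b-2a\ge\lfloor3d/2\rfloor$. In that case its maximum is $\asymp d+bd^3/(b-2a)^3$.*

*Proof.* Take $m=a+d-1$, $n=b-a+d-1$ and $M=b+d-1$. For $0\le j\le d$, the function $z^M\Phi(a,b+j,-z)$ is a multiple of $z^{d-j}R_{b-a+j-1,\,a-1}(z)$. These $d+1$ independent functions form a basis of $\mathcal V$. Apply (4) and Theorems 9 and 12, noting that $n-m=b-2a$ and that $n\asymp b$ in the bounded case. ∎

## V. Conclusion

For equation (1) with real coefficients, the multiplicity of a real root limits the number of roots to its right exactly when $3M\ge n+5m+2$. In that range and for $d\ge2$, the worst case has order $d+nd^3/(n-m)^3$. It is comparable to the number of free parameters only when $(n-m)^3$ is at least of order $nd^2$. Below the threshold, even a bound on the number of unstable roots requires information on the coefficients.

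The constants in Theorem 12 have not been computed. The exact value of $\mathcal N$ for $d\ge2$, and in particular the set of parameters for which $\mathcal N=d$, is not determined here.
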